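# The accuracy of almost all ensembles under 0–1 loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accuracies of its members leave the accuracy of an ensemble largely undetermined. We ask what happens for most ensembles with given member accuracies, measured by volume. Almost all of them have the same form: up to a bounded average number of votes, the members above some level know the class and the others guess.

As a result, a large uniform vote of $k$ members is about as accurate as a member whose rank is of order $\sqrt k$. For a binary class we obtain two sharp constants. If the member losses are evenly spaced, the vote beats its best member when the worst loss is below $1.317\ldots$ times the best, and loses to it above that ratio. For any member losses, optimally tuned weights retain asymptotically at least $287/372$ of the loss of the best member.

## 1 Introduction

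Bouckaert [5] bounded the accuracy $A$ of a voting ensemble by $2\bar A-1\le A\le|Y|\bar A$, where $\bar A$ is the mean member accuracy and $Y$ is the set of classes. Since these bounds are both tight and wide, he turned to typical behavior. He proposed a fitted mixture of a part where the members agree and a part where they are independent.

The ensembles with given member accuracies form a polytope, so there is a meaning of "typical" that needs no fitting. What does a uniformly random point of this polytope look like, and where between the bounds is its accuracy?

Kuncheva et al. [12] describe extremal ensembles and enumerate a small three-member example. Later bounds add information such as disagreement rates [16]. Montiel and Bickel [14] sample polytopes of joint distributions numerically. Fontana and Semeraro [9] find the law of the vote count when the accuracies are not prescribed.

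The closest work is in physics. Fine [8] argues that a random distribution with *one* prescribed expectation has mean cell masses reciprocal to an affine function, and can condense on one cell. Reciprocals of affine functions also describe the analytic center of a polytope [2]. Related approximations by independent variables appear in [1, 10], and a phase transition for two-way tables appears in [7].

Our problem has $k$ constraints, and the mass can spread over a whole chain of ever smaller sets of cells. The main tool is an error bound for the reciprocal formula that holds on every set of cells (Lemma 3.1). We know of no earlier result that determines the structure or the accuracy of this random ensemble.

Section 2 gives the model. Section 3 finds the structure of a random ensemble, for any accuracies and any number of classes. Section 4 derives its accuracy, starting with uniform binary voting and moving on to weights and multinomial classes.

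## 2 Terms and definitions

Let $c=|Y|\ge2$ and identify $Y$ with the integers modulo $c$. The members $C_1,\dots,C_k$, $k\ge2$, have *accuracies* $A_i\in(0,1)$ and *losses* $L_i=1-A_i$. *Democratic voting* with weights $w_i\ge0$, $\sum w_i=1$, selects the class of largest total weight and breaks ties uniformly at random. Its accuracy and loss are $A(w)$ and $L(w)$. For *uniform voting*, $w_i=1/k$, we write $A$ and $L$.

The distributions of $(y,C_1(\mathbf x),\dots,C_k(\mathbf x))$ on $Y^{k+1}$ with the given accuracies form a polytope. A *random ensemble* is a uniform point of it, and $E$ denotes expectation over this choice.

The *pattern* of an instance is the vector $v\in\Omega=Y^k$ with $v_i=C_i(\mathbf x)-y$. Put $e_i(v)=I(v_i\ne0)$ and $m_v=(1,e_1(v),\dots,e_k(v))$. Let $p_v$ be the probability of pattern $v$. Each $p_v$ is a sum of $c$ cells, so the density of $p$ is proportional to

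$$\prod_v p_v^{\,c-1}\quad\text{on}\quad\Big\{p\ge0:\ \sum_v p_vm_v=(1,L_1,\dots,L_k)\Big\}.\tag{1}$$

Independent members give a strictly positive point of this set.

We write $\nu(\phi)=\sum_v\nu_v\phi(v)$. The *distance* $W(\nu,\nu')$ between two distributions on $\Omega$ is the least expected number of differing votes over all couplings. By Kantorovich duality it is the maximum of $\nu(\phi)-\nu'(\phi)$ over functions $\phi$ that are 1-Lipschitz for the Hamming distance.

The *staircase ensemble* $G$ is a Guttman scale [11] with guessing. Put
$$g_i=\min\{cL_i/(c-1),\ cA_i\}$$
and draw $U$ uniformly from $[0,1]$. Given $U$, the members vote independently:

- If $U\le g_i$, member $i$ *guesses* uniformly from $Y$.
- If $U>g_i$ and $A_i\ge1/c$, it votes correctly.
- If $U>g_i$ and $A_i<1/c$, it votes for a uniformly chosen wrong class.

Member $i$ then has accuracy $A_i$.

We use five published facts.

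- **(F1)** Marginals of log-concave functions are log-concave [15].
- **(F2)** If $\varphi$ is log-concave and integrable on $[0,\infty)$, then $s\mapsto\Gamma(s)^{-1}\int_0^\infty t^{s-1}\varphi(t)\,dt$ is log-concave for $s\ge1$ [4].
- **(F3)** For a density $e^{-V}$ on a convex domain with $\nabla^2V\succ0$, we have $\operatorname{Var}f\le E[\nabla f^{\top}(\nabla^2V)^{-1}\nabla f]$ [6].
- **(F4)** A real log-concave variable is more than $t$ standard deviations from its mean with probability at most $e^{1-t}$ [13].
- **(F5)** Let independent centered vectors $X_i\in\mathbb R^d$ have a sum with identity covariance. On convex sets, the law of the sum differs from the standard normal law by $O(d^{1/4}\sum E\|X_i\|^3)$ [3].

## 3 Structure of a random ensemble

We first locate the mean $q=Ep$. We then show that $q$ is close to $G$, and finally that $p$ is close to $q$.

### 3.1 The mean ensemble

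Define
$$H(v)=\frac{c-1}{c}\,E\frac1{p_v},\qquad h_v=\frac1{H(v)},$$
and define $\epsilon_v$ by $q_v=(1-\epsilon_v)h_v$. For $F\subseteq\Omega$, let $\operatorname{rk}F$ be the dimension of the span of $\{m_v:v\in F\}$.

**LEMMA 3.1**

(a) *$H(v)=\lambda_0+\sum_i\lambda_ie_i(v)$ for some real $\lambda_0,\dots,\lambda_k$.*

(b) *Every $\epsilon_v$ is nonnegative, and $\sum_{v\in F}\epsilon_v\le(\operatorname{rk}F)/c$ for every $F$. In particular, $q\le h\le2q$.*

(c) *$\operatorname{Var}p(f)\le\frac32\sum_vf(v)^2q_v^2$ for every function $f$.*

(d) *If $c=2$ and $L_1\le\dots\le L_k\le\frac12$, then $\lambda_1\ge\dots\ge\lambda_k\ge0$. Equal losses have equal coefficients, and $L_i=\frac12$ implies $\lambda_i=0$.*

**Proof:** For nonempty $F$, let $\Phi_F(b)$ be the integral of $\prod_{v\in F}(x_v)_+^{c-1}$ over the affine space $\{x\in\mathbb R^F:\sum x_vm_v=b\}$. We consider $b$ in the relatively open cone of strictly positive combinations of the $m_v$, $v\in F$. There $\Phi_F$ is positive, log-concave by (F1), and homogeneous of degree $c|F|-\operatorname{rk}F$.

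Replacing $b$ by $b+tm_v$ amounts to replacing $x_v$ by $x_v+t$ in the integrand. Dominated convergence gives
$$\partial_{m_v}\log\Phi_F(b)=(c-1)E_b[1/x_v],\tag{2}$$
where $E_b$ refers to the normalized integrand. A concave function with two-sided derivatives along a spanning set is differentiable. Hence (2) is linear in $m_v$, and the choice $F=\Omega$ proves (a).

For general $F$, condition on the coordinates of $p$ outside $F$. This fixes $b=\sum_{v\in F}p_vm_v$, and the remaining coordinates have the law used in (2). Put $\xi=\nabla\log\Phi_F(b)$. Then $E\xi\cdot m_v=cH(v)$ for $v\in F$, and Euler's identity gives $\xi\cdot b=c|F|-\operatorname{rk}F$.

For an independent copy $(b',\xi')$, concavity gives $(\xi-\xi')\cdot(b-b')\le0$. Taking expectations,
$$c|F|-\operatorname{rk}F\le E\xi\cdot Eb=c\sum_{v\in F}q_vH(v).$$
This is the upper bound in (b).

By (F1), $p_v$ has density $t^{c-1}\varphi(t)$ with $\varphi$ log-concave. Applying (F2) at $c-1,c,c+1$ gives $q_vE[1/p_v]\le c/(c-1)$, that is, $\epsilon_v\ge0$.

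Applying (F2) at $c,c+1,c+2$ gives $Ep_v^2\le\frac{c+1}cq_v^2$. The Hessian in (F3) for the density (1) is the restriction of $(c-1)\operatorname{diag}(p_v^{-2})$ to a subspace. Restriction can only decrease the dual quadratic form, so
$$\operatorname{Var}p(f)\le\frac1{c-1}\sum_vf(v)^2Ep_v^2.$$
This proves (c).

For (d), the vector $(2\lambda_i)_{i\ge1}$ is the gradient of the concave function $\log\Phi_\Omega(1,L_1,\dots,L_k)$. This function is invariant under permutations and under each reflection $L_i\mapsto1-L_i$. Therefore $(\lambda_i-\lambda_j)(L_j-L_i)\ge0$ and $\lambda_i(1-2L_i)\ge0$. The equality statements follow from the same symmetries. □

### 3.2 Layers

Let $z_i=e_i$ if $\lambda_i\ge0$, and $z_i=1-e_i$ otherwise. After renumbering the members,
$$H=\mu_0+\sum_i\mu_iz_i,\qquad \mu_0>0,\quad\mu_1\ge\dots\ge\mu_k\ge0.$$
Let $\pi_i$ be the probability that a guess gives $z_i=1$. Partition $\Omega$ into the *layers*
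$$F_j=\{z_1=\dots=z_{j-1}=0,\ z_j=1\}\quad(j\le k),\qquad F_{k+1}=\{z=0\}.$$

Let $u^j$ be uniform on $F_j$, and let $h^j$ and $q^j$ be the normalized restrictions of $h$ and $q$ to $F_j$. Patterns with the same $z$ are interchangeable in (1), so $h$ and $q$ depend only on $z$.

**LEMMA 3.2** *For every layer:*

(a) *There is a coupling of $v\sim h^j$ and $v'\sim u^j$ in which $z(v)\le z(v')$ and the expected number of differing votes is at most 2.*

(b) *$W(q^j,u^j)\le6$.*

(c) *$|F_j|\sum_{v\in F_j}q_v^2\le16\,q(F_j)^2$.*

**Proof:** On $F_{k+1}$ all three distributions agree, so let $j\le k$. Write $\langle\cdot\rangle$ for the average under $u^j$. For $i>j$, put $H_i=H-\mu_iz_i$. On $F_j$ we have $H_i\ge\mu_j\ge\mu_i$, so
$$H_i+\mu_i\le2H_i.\tag{3}$$

(a) The identity $1/H=\int_0^\infty e^{-tH}dt$ makes $h^j$ a mixture of product measures. Each agrees with $u^j$ on the first $j$ votes, and gives $z_i=1$ probability at most $\pi_i$ for $i>j$. Coupling vote by vote therefore costs $\sum_{i>j}(\pi_i-h^j(z_i))$. By (3),
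$$\Big\langle\frac{\pi_i-z_i}H\Big\rangle=\pi_i(1-\pi_i)\Big\langle\frac{\mu_i}{H_i(H_i+\mu_i)}\Big\rangle\le2\Big\langle\frac{\mu_iz_i}{H^2}\Big\rangle.$$
The right sides sum to at most $2\langle1/H\rangle$. Dividing by $\langle1/H\rangle$ proves (a).

(b) Put $n=k-j$. On $F_j$ the function $H$ varies by a factor of at most $n+1$, so
$$h^j_v\le(n+1)2^{-n}.\tag{4}$$
Both $q^j$ and $h^j$ dominate $(1-\epsilon)h^j$, and $\operatorname{rk}F_j=n+1$. By Lemma 3.1(b), their total variation distance is at most $(n+1)^22^{-n-1}$. Under both, the first $j$ votes have the same law and are independent of the rest. Hence
$$W(q^j,h^j)\le n(n+1)^22^{-n-1}\le4.$$
Adding (a) proves (b).

(c) By (3), $\langle z_i/H^2\rangle\ge\frac14\pi_i\langle H^{-2}\rangle$ for $i>j$. Thus
$$\langle H^{-1}\rangle=\langle H/H^2\rangle\ge\tfrac14\langle H\rangle\langle H^{-2}\rangle\ge\tfrac14\langle H^{-2}\rangle/\langle H^{-1}\rangle.$$
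So $\langle h^2\rangle\le4\langle h\rangle^2$, and $q\le h\le2q$ gives the claim. □

**LEMMA 3.3** $W(q,G)\le14$.

**Proof:** Put $g_i'=q(F_1\cup\dots\cup F_i)$. Define $G'$ by letting member $i$ guess if $U\le g_i'$, and otherwise vote uniformly among the values with $z_i=0$. Given $g'_{j-1}<U\le g'_j$, this law differs from $u^j$ in at most the $j$th vote. Lemma 3.2(b) gives $W(q,G')\le7$.

Given $U$, the probability of $z_i=1$ under $G'$ is $\pi_iI(U\le g_i')$. Under $G$ it either equals $\pi_iI(U\le g_i)$ or is at least $\pi_i$ for all $U$. In both cases the difference has constant sign as $U$ varies. In both models a vote is uniform given $z_i$. Coupling vote by vote with the same $U$ therefore gives
$$W(G,G')\le\sum_i|G(z_i)-G'(z_i)|=\sum_i|q(z_i)-G'(z_i)|\le W(q,G').$$
The equality holds because $G$ and $q$ have the same accuracies. The triangle inequality finishes the proof. □

### 3.3 Fluctuations

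Each $p_v$ may fluctuate by a constant fraction of its mean. The next lemma shows that these fluctuations cancel among nearby patterns.

**LEMMA 3.4** $E\,W(p,q)\le20$.

**Proof:** Let $d=p-q$. Let $\phi$ be 1-Lipschitz, normalized by $u^{k+1}(\phi)=0$. With $\phi_j=\phi-u^j(\phi)$,
$$d(\phi)=\sum_{j\le k}d(F_j)\,u^j(\phi)+\sum_{j\le k+1}\sum_{v\in F_j}d_v\phi_j(v).$$
We bound both sums by quantities that do not depend on $\phi$.

With $n=k-j$ we have $|u^j(\phi)|\le n+1$. Lemmas 3.1(c) and 3.2(c) give $E|d(F_j)|\le5\cdot2^{-n/2}q(F_j)$. Since $(n+1)2^{-n/2}\le\frac32$ for integers $n\ge0$, the first sum contributes at most $7.5$.

The layer $F_j$ is a product set. Let $s$ be the number of its factors with more than one element, so that $|\phi_j|\le s$ on $F_j$. If $s\ge2$, let $T$ be the Markov kernel that picks two of these coordinates at random and changes each to a random different allowed value. Then $|\phi_j-T\phi_j|\le2$ and $T(v,v')\le\binom s2^{-1}$. Writing $d_j$ for the restriction of $d$ to $F_j$,
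$$d_j(\phi_j)\le2\|d_j\|_1+s\|d_jT\|_1.$$
If $s\le1$, the first term on the right is already a bound.

By Lemma 3.1(c), that term has expectation at most $2.5\,q(F_j)$. For the other term, Cauchy–Schwarz gives
$$sE\|d_jT\|_1\le s\Big(\tfrac32|F_j|\sum_{v,v'\in F_j}q_v^2T(v,v')^2\Big)^{1/2}\le s\sqrt{24\Big/\tbinom s2}\;q(F_j)\le10\,q(F_j).$$
Summing over the layers gives $7.5+2.5+10=20$. □

**THEOREM 1** *For every number of members, every number of classes and all member accuracies,*
$$E\,W(p,G)\le34.$$
*If only the mean accuracy $\bar A$ is prescribed, the same bound holds with the staircase ensemble in which every $A_i=\bar A$.*

**Proof:** The first statement combines Lemmas 3.3 and 3.4. For the second, use $m_v=(1,\sum_ie_i(v))$. The proof of Lemma 3.1(a)–(c) is unchanged, and ranks can only decrease. By symmetry, every member has accuracy $\bar A$ under $q$. Lemmas 3.2–3.4 therefore apply as before. □

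### 3.4 Discussion

For fixed $\bar A\in(1/c,1)$ and equal accuracies, the staircase has one step: either all members are correct, or all guess independently. A mixture of agreement and independence, as proposed in [5], is thus forced by volume alone. Unlike in the fitted mixture, the independent part performs at chance level.

The fully independent ensemble is far from typical. Its number of errors concentrates at $(1-\bar A)k$, whereas under $G$ it concentrates at $0$ and $(1-1/c)k$. Its distance from $G$ is therefore of order $k$.

## 4 Typical accuracy

In Sections 4.1 and 4.2, let $c=2$ and $L_1\le\dots\le L_k\le\frac12$. Put $\sigma_i=2e_i-1$, and let $\langle\cdot\rangle$ now denote the average over independent fair signs. By Lemma 3.1(d), $z_i=e_i$, no renumbering is needed, and
$$h_v=\frac{N2^{-k}}{1+S},\qquad S=\sum_{i=1}^k\theta_i\sigma_i,\qquad\theta_1\ge\dots\ge\theta_k\ge0,\tag{5}$$
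for some $N>0$, with $\theta_0:=1-\sum_{i\ge1}\theta_i>0$.

Jensen's inequality gives $N\le h(\Omega)\le2$. Also,
$$N=h(1+S)\ge q(1+S)=\theta_0+2\sum_{i\ge1}\theta_iL_i\ge2L_1.$$

### 4.1 Uniform democratic voting with binary class

With evenly spaced losses, the vote and its best member differ only at order $k^{-1/2}$. A bounded number of votes matters at this order, so we work directly from (5).

**THEOREM 2** *Fix $\ell>0$ and $\Delta\ge0$ with $\ell+\Delta<\frac12$, and let $L_i=\ell+\Delta(i-1)/k$. Let $Z$ be standard normal. As $k\to\infty$, in probability,*
$$\sqrt k\,(L-\ell)\ \longrightarrow\ E_Z\max\big\{\sqrt{2\ell\Delta},\ \Delta|Z|\big\}-\ell\sqrt{2/\pi}.$$

**Proof:** Let $f(v)\in\{0,\frac12,1\}$ be the error probability of the vote on pattern $v$. It vanishes outside the layers $j\le k/2+1$. On those layers, (4) gives $h_v=O(k2^{-k/2})$. By Lemma 3.1(b) and (c), $E|L-h(f)|$ is exponentially small. So is $|L_i-h(e_i)|$ for $i\le k/2$. It remains to estimate $h(f)$.

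*Step 1: the coefficients are small.* Take $i=\lceil\sqrt k\rceil$, $d=\theta_1-\theta_i$ and $S'=S-\theta_1\sigma_1-\theta_i\sigma_i$. Then
$$h(e_i)-h(e_1)=\frac N4\Big\langle\frac1{1+S'-d}-\frac1{1+S'+d}\Big\rangle\ge\frac{Nd}2\big\langle(1+S')^{-2}\big\rangle\ge\frac{Nd}2.$$
The left side is $O(k^{-1/2})$ and $\theta_i\le1/i$. Hence
$$\tau^2:=\langle S^2\rangle\le\theta_1=O(k^{-1/2}).$$
By Hoeffding's inequality, $\langle I(S<-\frac12)\rangle$ is exponentially small in $\sqrt k$.

Suppose $\theta_0\ge k^{-2}$ for infinitely many $k$. Along that sequence $1/(1+S)\le k^2$, so $\langle|1/(1+S)-1|\rangle\to0$. Lemma 3.1(b) also gives $h(\Omega)\to1$. Thus $N\to1$ and $L_1\to\frac12$, a contradiction.

Let $r$ be the number of $i\ge1$ with $\theta_i\ge k^{-2}$. We now have
$$\sum_{i=1}^r\theta_i=1-O(1/k),\tag{6}$$
so $r$ is at least a constant times $\sqrt k$.

*Step 2: the first $r$ layers.* Let $B=F_1\cup\dots\cup F_r$. On $B$ we have $1/(1+S)\le k^2$, and the complement of $B$ has uniform measure $2^{-r}$. Since $\langle S^4\rangle\le3\tau^4=O(1/k)$, uniformly over $0\le\phi\le1$,
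$$h(\phi I_B)=N\langle\phi\,(1-S+S^2-S^3)\rangle+O(1/k).$$
Put $\ell^*=N(1+\tau^2)/2$. Taking $\phi=e_i$ and using $\langle\sigma_iS^3\rangle=3\theta_i\tau^2-2\theta_i^3=O(1/k)$ gives
$$h(e_iI_B)=\ell^*-N\theta_i/2+O(1/k).\tag{7}$$
For $i\le r$ we have $e_iI_B=e_i$. In particular $\ell^*=\ell+N\theta_1/2+O(1/k)$, and $N\to2\ell$.

Next take $\phi=f$. The function $f-\frac12$ is odd in $\sigma$, while $\langle f\sigma_i\rangle\sim(2\pi k)^{-1/2}$ and $\langle|S|^3\rangle=O(k^{-3/4})$. Therefore
$$h(fI_B)=\ell^*-\ell\sqrt{2/(\pi k)}+o(k^{-1/2}).\tag{8}$$

If $\Delta=0$, then $\theta_1=\dots=\theta_k\le1/k$ and $r=k$. So $f$ vanishes off $B$, and (8) proves the theorem.

Let $\Delta>0$. For $i\le\min(r,k/2)$, equation (7) gives
$$N\theta_i/2=\ell^*-L_i+O(1/k).$$
As $\theta_i\ge0$ and $\ell^*-\ell=O(k^{-1/2})$, this forces $r=O(\sqrt k)$ and $L_r\le\ell^*+O(1/k)$. Equation (7) for $i=r+1$ gives $L_{r+1}\ge\ell^*-O(1/k)$. Hence
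$$\ell^*=\ell+\frac{\Delta r}k+O(1/k),\qquad\theta_i=\frac{2\Delta(r-i)}{Nk}+O(1/k)\quad(1\le i\le r).$$
Substituting in (6) yields
$$r/\sqrt k\to x_0:=\sqrt{2\ell/\Delta},\qquad\sqrt k\,(\ell^*-\ell)\to\Delta x_0.\tag{9}$$

*Step 3: the remaining layers.* Put $\psi(i)=\sum_{r<j\le i}h(F_j)$. For $r<i\le k/2$, subtracting (7) from $h(e_i)$ gives
$$\sum_{r<j\le i}h(F_j)\,h^j(e_i)=\Delta(i-r)/k+O(1/k).\tag{10}$$
By (3), $h^j(e_i)\ge\frac13$ for $j\le i$. So $\psi(i)=O(i/k)$, a bound that is trivial for $i>k/2$.

Lemma 3.2(a) gives $\sum_{i\ge j}|h^j(e_i)-\frac12|\le\frac52$. For fixed $K$, equation (10) then implies
$$\sum_{r<i\le K\sqrt k}\big|\psi(i)/2-\Delta(i-r)/k\big|=O(k^{-1/2}).$$
Thus the increasing functions $x\mapsto\sqrt k\,\psi(\lfloor x\sqrt k\rfloor)$ converge to $2\Delta(x-x_0)_+$ locally in $L^1$, and hence pointwise.

Under $u^j$, the sum $\sum\sigma_i$ equals $2-j$ plus $k-j$ fair signs. Lemma 3.2(a) and the central limit theorem give
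$$h^j(f)=\Pr(Z>j/\sqrt k)+o(1)$$
uniformly for $j\le K\sqrt k$. Since the coupling and $f$ are monotone, we also have $h^j(f)\le u^j(f)\le e^{-(j-2)^2/(2k)}$ for $j\ge2$. Together with $\psi(i)=O(i/k)$, this makes the layers beyond $K\sqrt k$ negligible as $K\to\infty$. Therefore
$$\sqrt k\,h(fI_{\Omega\setminus B})\to2\Delta\int_{x_0}^\infty\Pr(Z>x)\,dx=\Delta E_Z(|Z|-x_0)_+.$$
Adding (8) and using (9) completes the proof. □

**CONSEQUENCE 4.1** *Let $\delta^*=0.317\ldots$ solve $E_Z\max\{\sqrt{2\delta},\delta|Z|\}=\sqrt{2/\pi}$. The probability that the vote beats its best member tends to 1 if $\Delta/\ell<\delta^*$, and to 0 if $\Delta/\ell>\delta^*$.*

**Proof:** The limit in Theorem 2, divided by $\ell$, is strictly increasing in $\Delta/\ell$ and vanishes at $\delta^*$. □

### 4.2 Non-uniform democratic voting with binary class

We now allow arbitrary losses $L_i\le\frac12$, and weights chosen with full knowledge of the ensemble. The best constant comes from the following inequality.

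**LEMMA 4.1** *Let $\theta_1\ge\dots\ge\theta_k\ge0$ have sum at most 1, and let $\langle\cdot\rangle_1$ be the average given $\sigma_1=1$. Then*
$$\Big\langle\frac1{1+|S|}\Big\rangle_1\ge\frac{287}{372}\Big\langle\frac1{1+S}\Big\rangle_1,$$
*with equality when $\theta_1=\dots=\theta_5=\frac15$.*

**Proof:** Pad with zeros so that $k\ge5$. Put $\chi(s)=\frac1{1+s}-\frac1{1+|s|}$. It equals $0$ for $s\ge0$ and $2|s|/(1-s^2)$ for $-1<s<0$, so it is convex. With $\gamma=85/287$, the claim is $\langle\chi(S)\rangle_1\le\gamma\langle1/(1+|S|)\rangle_1$.

Let $S_n=(\sigma_1+\dots+\sigma_n)/n$ and $V=1/(1+|S_5|)$. Since $1/x\ge2V-V^2x$ for $x>0$, it suffices to prove
$$\langle\chi(S)\rangle_1\le\gamma\,\langle2V-V^2-V^2|S|\rangle_1.\tag{11}$$
The left side is convex in $\theta$ and the right side is concave. The admissible $\theta$ form a simplex whose vertices give $S=0$ and $S=S_n$ for $1\le n\le k$. Only these need checking, and $S=0$ is immediate.

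The variable $V$ takes the values $\frac56,\frac58,\frac12$ with probabilities $\frac{10}{16},\frac5{16},\frac1{16}$. Hence
$$\langle V\rangle_1=\tfrac{287}{384},\qquad\langle V^2\rangle_1<0.572,\qquad\langle2V-V^2\rangle_1>0.923.$$
For $n=5$, both sides of (11) equal $85/384$. This also gives the equality case.

The reflected walk $n|S_n|$ is a Markov chain that is stochastically monotone on states of equal parity. Condition on the earlier of the times $n$ and $5$, and apply Chebyshev's association inequality. This gives
$$\langle V^2|S_n|\rangle_1\le\langle V^2\rangle_1\,\alpha_n,\qquad\alpha_n:=\langle|S_n|\rangle_1=2^{1-n}\binom{n-1}{\lfloor(n-1)/2\rfloor}.$$
So the right side of (11) exceeds $\gamma(0.923-0.572\,\alpha_n)$. The sequence $\alpha_n$ is nonincreasing, and the following table finishes the check.

| $n$ | 1, 2 | 3 | 4 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|---|
| $\alpha_n$ | $\le1$ | 1/2 | 3/8 | 5/16 | 5/16 | $\le35/128$ |
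| left side | 0 | 3/16 | 1/6 | 123/640 | 1631/7680 | $\le35/163$ |
| right side exceeds | 0.103 | 0.188 | 0.209 | 0.220 | 0.220 | 0.227 |

For $n\le7$ the left side is a sum of at most three nonzero terms. For $n\ge8$, the identity $\langle1/(1+S_n)\rangle_1=1-2^{-n}$ and Jensen's inequality bound it by $1-1/(1+\alpha_n)$. □

**THEOREM 3** *There is an absolute constant $a>0$ such that, for all large $k$ and all $L_1\le\dots\le L_k\le\frac12$, with probability at least $1-\exp(-a2^{k/4})$,*
$$\min_wL(w)\ \ge\ (1-2^{-k/4})\,\frac{287}{372}\,L_1.$$
*The constant $287/372$ cannot be increased.*

**Proof:** Let $\bar v$ be $v$ with every vote reversed. The error function $f$ of a weighted vote satisfies $f(v)+f(\bar v)=1$. Put
$$t_v=\frac{\min(h_v,h_{\bar v})}{h_v},\qquad X_f=\sum_vf(v)t_vp_v,\qquad\beta=\frac N2\Big\langle\frac1{1+|S|}\Big\rangle.$$
Then $X_f\le L(w)$ and $\beta\ge N/4$. Conditioning on $\sigma_1=1$ does not change the law of $|S|$, so Lemma 4.1 gives
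$$\beta\ge\tfrac{287}{372}\,h(e_1)\ge\tfrac{287}{372}\,L_1.$$

By (5), $t_vq_v=(1-\epsilon_v)N2^{-k}/(1+|S|)$. Lemma 3.1 therefore gives
$$EX_f=(1-O(k2^{-k}))\,\beta,\qquad\operatorname{Var}X_f\le24\cdot2^{-k}\beta^2.$$
The variable $X_f$ is log-concave by (F1). By (F4), the probability that $|X_f-\beta|>2^{-k/4}\beta$ is exponentially small in $2^{k/4}$.

Each $f$ is determined by a face of an arrangement of at most $2^k$ hyperplanes in $\mathbb R^k$. There are $2^{O(k^2)}$ such faces, so a union bound proves the inequality.

For sharpness, take $L_1=\dots=L_5=\ell$ and all other losses $\frac12$. By Lemma 3.1(d), $\theta_1=\dots=\theta_5$ and the later coefficients vanish. Reversing any of the last $k-5$ votes preserves (1), so Lemma 3.1(b) gives $\epsilon_v\le(k+1)2^{4-k}$. Thus $q=(1+o(1))h$ uniformly, and
$$\ell=(1+o(1))\frac{\langle e_1/(1+S)\rangle}{\langle1/(1+S)\rangle}\ge(1+o(1))\frac{1-5\theta_1}4.$$
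Letting $k\to\infty$ and then $\ell\to0$ forces $\theta_1\to\frac15$.

The majority of the first five members errs exactly when $S>0$, and there $t_v=1$. Its loss is therefore $X_f$, which concentrates at $\beta$. By continuity and the equality case of Lemma 4.1, $\beta/\ell\to287/372$. □

### 4.3 Non-uniform democratic voting with multinomial class

Let $c\ge2$ and $A_1\ge\dots\ge A_k\ge1/c$. For independent standard normals $Z_0,\dots,Z_{c-1}$, put
$$D'=\Big(\max_{b\ge1}Z_b-Z_0\Big)\Big/\sqrt c.$$
Let $D$ have the law of $D'$ given $D'>0$. For $c=2$ this is the law of $|Z|$.

Let $R(w)$ be the first index $i$ with $w_1+\dots+w_i\ge D\|w\|_2$, or $k$ if there is none. For uniform voting, $R=\min(k,\lceil D\sqrt k\rceil)$.

**THEOREM 4** *For $0<\eta\le1$, with the supremum taken over weights satisfying $\max_iw_i\le\eta\|w\|_2$,*
$$E\sup_w\big|A(w)-E_DA_{R(w)}\big|=O(\sqrt\eta).$$
*The implied constant depends only on $c$.*

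**Proof:** We may assume $\eta\le1/16$. Let $M$ be the weight of the correct class minus the largest weight of a wrong class, divided by $\|w\|_2$. Put $x_j=(w_1+\dots+w_j)/\|w\|_2$, $g_0=0$ and $g_{k+1}=1$.

Under $G$, with probability $g_{j+1}-g_j$, the first $j$ members vote correctly and the others guess. We claim that, given this event and for $|t|\le1$,
$$\Pr(M\le t)=\Pr(x_j-D'\le t)+O(\sqrt\eta).\tag{12}$$

If $x_j>\frac12\eta^{-1/2}$, both probabilities are $O(\eta)$ by Chebyshev's inequality. Otherwise,
$$\sum_{i\le j}w_i^2\le\eta x_j\|w\|_2^2\le\tfrac12\sqrt\eta\,\|w\|_2^2.$$
Consider the $c-1$ normalized differences between the weight guessed for each wrong class and the weight guessed for the correct class. Their covariance is that of $((Z_b-Z_0)/\sqrt c)_{b\ge1}$ times a factor $1-O(\sqrt\eta)$. The third moments sum to $O(\eta)$, and $\{M>t\}$ is a convex set. So (F5) proves (12).

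The error function lies between two ramp functions of $M$. One falls from 1 to 0 on $[-\sqrt\eta,0]$, and the other on $[0,\sqrt\eta]$. One vote changes $M$ by at most $2\eta$, so both ramps are $2\sqrt\eta$-Lipschitz on $\Omega$. Since $D'$ has a bounded density,
$$\Big|L(w)-\sum_{j=0}^k(g_{j+1}-g_j)\Pr(D'>x_j)\Big|\le2\sqrt\eta\,W(p,G)+O(\sqrt\eta).$$

The term $j=k$ is $O(\eta^2)$, because $x_k\ge1/\eta$. Also $g_i\Pr(D'>0)=L_i$. With $L_0=0$, the other terms sum to
$$\sum_{j<k}(L_{j+1}-L_j)\Pr(R(w)>j)=E_DL_{R(w)}.$$
These bounds hold for all admissible $w$ at once, so Theorem 1 finishes the proof. □

**CONSEQUENCE 4.2** *Fix $c$, use uniform voting, and let $k\to\infty$.*

(a) *If only $\bar A\ge1/c$ is prescribed, then $A\to\bar A$ in probability.*

(b) *Suppose all the accuracies are prescribed, and for each $\delta>0$ the number of members within $\delta$ of the best grows faster than $\sqrt k$. Then $A-A_1\to0$ in probability.*

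**Proof:** Take $\eta=k^{-1/2}$. For (a), use the second statement of Theorem 1 in the last line of the preceding proof. For (b), note that $R/\sqrt k$ is bounded in probability. □

## 5 Conclusion

The bounds of [5] are wide, but for large ensembles nearly all the volume between them lies close to one staircase ensemble. A typical uniform vote performs like its leading members. For a binary class we found exactly when an evenly spaced ensemble beats its best member. We also showed that tuning the weights typically removes at most a fraction $85/372+o(1)$, about 23%, of that member's errors.

The uniform distribution is a reference model, and we do not claim that bagging or boosting samples from it. The results show that a large gain over the best member requires a dependence structure that occupies a doubly exponentially small part of the polytope.

The constant 34 is not optimized. The sharp constants for multinomial classes, and a corresponding theory for probabilistic voting, remain open.
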